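# Exact Limits of Private and Communication-Constrained Transfer Discriminant Analysis with Unknown Heterogeneous Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Related studies can improve a high-dimensional linear discriminant, but they often cannot release their data. We determine the smallest misclassification error in the random-effects transfer model when $p/n_k\to\gamma_k$, each site has its own unknown covariance matrix, and the sites exchange $r$ rounds of messages. The covariance matrices need not be equal, commute, or be independently oriented. Every protocol that satisfies $\varrho$-concentrated differential privacy with $\varrho=o(p)$, or that sends $o(p^2)$ bits, has limiting error at least $\Phi(-\sqrt{\Theta_r})$. Here $\Theta_r$ is the value of an explicit least squares problem over iterated ridge directions. A data-driven protocol with $\varrho=O(1)$ and $O(p)$ bits comes arbitrarily close to this bound.

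We derive three consequences. With a common covariance matrix, one round cannot transfer covariance information for the target-specific signal, however large the sources are, whereas two rounds can. With independently oriented covariance matrices, $\Theta_r$ follows a scalar recursion and every additional round strictly helps. With hidden shared blocks, a gap to centralized learning remains for every fixed number of rounds.

## 1 Introduction

Multi-site biomedical studies often measure about as many features as they have subjects. A classifier for one site then benefits from the other sites in two ways: they carry information on the mean difference between the classes, and on the covariance of the features. The first has $p$ parameters and the second has order $p^2$. Restrictions on data sharing should therefore affect them very differently.

Zhang, Auddy and Li (2025) extended the random-effects analysis of Dobriban and Wager (2018) to transfer learning. Their estimator, TL-RDA, is an optimally weighted sum of the ridge discriminant directions of the sites. They also studied a version that pools the sample covariance matrices, allowed heterogeneous covariances, and proposed privacy and communication constraints as an open direction. Zhang, Fan, Luo and Hu (2026) optimized such weights under spiked covariances. For one population, Lolas (2020) optimized over spectral shrinkage rules, and Robinson and Latimer (2025) solved a related problem for Hotelling's test. Dobriban and Sheng (2020) optimized one-shot weights in ridge regression. Each of these results finds the best member of a prescribed family.

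Lower bounds for constrained learning usually concern rates; see Auddy, Cai and Chakraborty (2024, 2026) for private transfer classification and for interaction in private regression. Arjevani and Shamir (2015) proved round lower bounds for distributed optimization under a span restriction on the messages, and an unrestricted bound of order $p^2$ bits for one round. Celentano, Montanari and Wu (2020) obtained exact limits within the class of first order methods on matrices with independent entries.

This paper finds the exact limiting error over all protocols and all classifiers, for arbitrary well-conditioned covariance matrices. The main difficulty is that the covariance matrices are unknown and related. The local sample covariance matrices are then dependent through a hidden parameter of dimension of order $p^2$, and the part of one site's matrix that it has not revealed is not fresh noise to the others. We overcome this by integrating by parts along rotations that act within narrow spectral bands of the receiving site's sample covariance matrix.

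Section 2 describes the protocols and the proposed classifier, and Section 3 gives the assumptions. Section 4 states the main theorem. Sections 5 and 6 evaluate it for common and for heterogeneous covariance matrices. All proofs are in Appendix A.

## 2 Transfer Learning via Iterated Regularized Discriminant Analysis

There are $K$ sites, and site $K$ is the target. Site $k$ holds $n_k/2$ independent observations from each of $N(\bar\mu_k\pm\delta_k,\Sigma_k)$ in $\mathbb R^p$. Let $\hat\delta_k$ be half the difference of its class means, and let $S_k$ be its within-class sample covariance matrix with divisor $n_k-2$. The test point is $x_0\sim N(\bar\mu_K+y_0\delta_K,\Sigma_K)$, with $y_0$ uniform on $\{-1,1\}$.

In each round of an **$r$-round protocol**, all sites simultaneously broadcast finite bit strings. Each string is an arbitrary randomized function of the sender's data and the earlier broadcasts. The target then predicts $y_0$ by an arbitrary function of $x_0$, its own data and the transcript $\Pi$. Computation is unrestricted.

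A protocol is **$\varrho$-private** if every broadcast is $\varrho$-zero-concentrated differentially private given the earlier ones (Bun and Steinke, 2016). That is, replacing one observation changes the law of the broadcast by at most $\varrho q$ in Rényi divergence of every order $q>1$. Pure $\varepsilon$-privacy implies this with $\varrho=\varepsilon^2/2$.

For a family $\mathcal F_L$ of functions, define the dictionary

$$
\mathcal D_j^t=\{f_t(S_{k_t})\cdots f_1(S_{k_1})f_0(S_{k_0})\hat\delta_{k_0}:\ k_t=j,\ f_i\in\mathcal F_L\}. \tag{1}
$$

Site $j$ can compute $\mathcal D_j^t$ after $t$ rounds, provided that each site $k$ broadcasts $\mathcal D_k^{i-1}$ in round $i$. We take $\mathcal F_L$ to be either the ridge family $\{1,(x+1)^{-1},\dots,(x+L)^{-1}\}$ or the powers $\{1,x,\dots,x^L\}$.

In **iterated RDA**, the target first sets aside $\lceil\sqrt p\rceil$ observations per class. After $r$ rounds it projects them onto the span of $\mathcal D_K^r$ and fits Fisher's rule there. TL-RDA combines vectors of the form (1) with $t=0$. Iterated RDA with $r=1$ also passes each source direction through the target's own ridge matrices.

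The private version uses powers. Let $[x]_T$ be the projection of $x$ onto the centered ball of radius $T$. If $\Delta$ ranges over the $N$ differences of unordered pairs of observations in the same class, then $S_k=(2N)^{-1}\sum\Delta\Delta^\top$. Replace each multiplication $u\mapsto S_ku$ by

$$
\tilde S_k(u)=\frac1{2N}\sum_\Delta[\Delta]_{T\sqrt p}\,[\Delta^\top u]_T . \tag{2}
$$

Likewise, write $\hat\delta_k$ as half the average of the between-class differences, and clip each difference at $T\sqrt p$. After each of these operations, add $N(0,I_p/(T^2p))$ noise, apply $[\cdot]_T$, and round the coordinates to multiples of $1/(T\sqrt p)$. The only tuning parameters of **private iterated RDA** are $L$ and $T$.

## 3 Random-effects Model and Assumptions on the Covariance Matrices

### 3.1 Population Parameters

Throughout, $K$ and $r$ are fixed and $p/n_k\to\gamma_k\in(0,\infty)$.

**Assumption 3.1 (Correlated random effects).** The rows of $(\delta_1,\dots,\delta_K)$ are independent $N(0,R/p)$ vectors, where $R$ is fixed and positive semidefinite with $R_{kk}=\alpha_k^2>0$. The $\bar\mu_k$ are arbitrary deterministic vectors.

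**Assumption 3.2 (Covariance matrices).** We have $\Sigma_k=O\Sigma_k^0O^\top$ for one unknown orthogonal matrix $O$. The $\Sigma_k^0$ are deterministic with eigenvalues in $[c_0,1/c_0]$, and every mixed moment $p^{-1}\operatorname{tr}(\Sigma^0_{k_1}\cdots\Sigma^0_{k_m})$ converges.

Any well-conditioned sequence of tuples satisfies the moment condition along a subsequence. The matrix $O$ expresses that no basis is known to be special. We write $\mathrm{Err}(O)$ for the misclassification probability, averaged over the effects and the data.

### 3.2 Random Matrix Limits and Related Results

Call a function *admissible* if it is smooth with compactly supported derivative. We can write $S_k=\Sigma_k^{1/2}W_k\Sigma_k^{1/2}$ with independent white Wishart matrices $W_k$. These are asymptotically free of one another and of $(\Sigma_1,\dots,\Sigma_K)$ (Voiculescu, 1991; Collins and Śniady, 2006). Hence, for every product $M$ of admissible functions of the $\Sigma_k$ and $S_k$, the normalized trace $p^{-1}\operatorname{tr}M$ converges in probability to a constant $\tau(M)$ that does not depend on $O$. The norms $\|S_k\|$ are bounded with probability tending to one, so powers and ridge functions may be treated as admissible.

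A *word* is a vector $Mu$, with $M$ as above and *root* $u\in\{\delta_k,\hat\delta_k\}$. Write

$$
\hat\delta_k=\delta_k+(p/n_k)^{1/2}\Sigma_k^{1/2}z_k,\qquad z_k\sim N(0,I_p/p).
$$

The $\delta_k$ and $z_k$ are independent of the matrices. By concentration of Gaussian quadratic forms, the inner product of two words converges in every $L^q$ to a constant, determined by

$$
\langle Mu,M'u'\rangle=\tau(M^\top M')\lim u^\top u',\qquad u,u'\in\{\delta_k,z_k\}. \tag{3}
$$

Let $\mathcal H$ be the Hilbert space obtained by completing the span of the words. The $\Sigma_k$ and $S_k$ act on it as bounded self-adjoint operators. We use $|\cdot|$ for Euclidean length, and $\|\cdot\|$ for the norm in $\mathcal H$ and for operator norms.

Let $H_k$ and $F_k$ be the limiting spectral distributions of $\Sigma_k$ and $S_k$. Define functions $\xi_k,\eta_k$, with values in $[c_0,1/c_0]$, by

$$
\tau(f(S_k)\Sigma_k)=\int f\xi_k\,dF_k,\qquad \tau(f(S_k)\Sigma_k^{-1})=\int f\eta_k\,dF_k .
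$$

These are the shrinkage functions of Ledoit and Péché (2011). In terms of the companion Stieltjes transform $v_k$, for $x>0$ they are $\xi_k(x)=1/(x|v_k(x)|^2)$ and $\eta_k(x)=(\gamma_k-1)/x-2\operatorname{Re}v_k(x)$.

Dropping the index $K$ for the target, put

$$
\Psi(a)=\int\frac{a^2x\,\eta(x)^2}{a+\gamma\xi(x)}\,dF(x),\qquad
\Psi^*(a)=\int\frac{a^2}{t(a+\gamma t)}\,dH(t).
$$

They are the squared signal-to-noise ratios of the best shrinkage rule for a signal of strength $a$, with $\Sigma$ estimated and with $\Sigma$ known.

**Proposition 3.1.** For $a>0$ and $\kappa\ge0$, with $f$ standing for $f(S)$,

$$
\sup_f\big\{2\tau(f)-\tau(f\Sigma f(a+\kappa\Sigma))\big\}=\int\frac{x\,\eta(x)^2}{a+\kappa\xi(x)}\,dF(x).
$$

If $H$ is not a point mass, then $\xi$ is not constant and $\Psi(a)<\Psi^*(a)$.

## 4 Asymptotic Analysis of the Optimal Classification Error

Let $\mathcal K_j^t\subset\mathcal H$ be the closed span of the vectors (1) with arbitrary admissible $f_i$. Let $P_j^t$ be the orthogonal projection onto it. This space is invariant under $S_j$ and contains every $\mathcal K_k^{t-1}$. Define

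$$
\mathcal L(d)=2\langle d,\delta_K\rangle-\langle d,\Sigma_Kd\rangle,\qquad
\Theta_r=\max_{d\in\mathcal K_K^r}\mathcal L(d),\qquad \Theta_\infty=\lim_{r\to\infty}\Theta_r .
$$

Either family $\bigcup_L\mathcal F_L$ has dense span in the continuous functions on a compact subset of $[0,\infty)$. Therefore

$$
\Theta_r=\lim_{L\to\infty}\mathbf u_L^\top\mathcal A_L^{+}\mathbf u_L,\qquad
(\mathbf u_L)_d=\langle d,\delta_K\rangle,\quad(\mathcal A_L)_{dd'}=\langle d,\Sigma_Kd'\rangle,\quad d,d'\in\mathcal D_K^r .
$$

**Theorem 4.1 (Optimal error under privacy or communication constraints).** Let Assumptions 3.1 and 3.2 hold, and fix $r\ge0$.

1. Consider any sequence of $r$-round protocols that is $\varrho$-private with $\varrho=o(p)$, or that sends $o(p^2)$ bits. With $dO$ denoting Haar measure,
$$
\liminf_{p\to\infty}\int\mathrm{Err}(O)\,dO\ \ge\ \Phi(-\sqrt{\Theta_r}).
$$
This holds even if the protocols know $R$, the $\bar\mu_k$ and all the $\Sigma_k^0$.

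2. For fixed $L$ and $T$, private iterated RDA is $O(1)$-private and sends $O(p)$ bits. It satisfies
$$
\limsup_{L\to\infty}\,\limsup_{T\to\infty}\,\limsup_{p\to\infty}\ \sup_O\mathrm{Err}(O)\ \le\ \Phi(-\sqrt{\Theta_r}).
$$

3. For every $\varepsilon>0$, some one-round protocol that is $O(p)$-private and sends $O(p^2)$ bits satisfies
$$
\limsup_{p\to\infty}\ \sup_O\mathrm{Err}(O)\le\Phi(-\sqrt{\Theta_\infty})+\varepsilon .
$$

Thus the minimax error over $O$ converges to $\Phi(-\sqrt{\Theta_r})$ for every privacy budget $1\ll\varrho\ll p$, and for every bit budget $p\ll B\ll p^2$. Within these ranges only the number of rounds matters. Part 3 shows that the upper ends of both ranges are sharp whenever $r\geq1$ and $\Theta_r<\Theta_\infty$.

The lower bound allows the competitor to know the whole covariance tuple up to one rotation, and the upper bound uses none of this knowledge. One family of procedures is therefore optimal at every tuple.

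## 5 Common Population Covariance Matrix

Suppose that $\Sigma_1=\dots=\Sigma_K$. Let $a$ be the conditional variance of the last coordinate of a $N(0,R)$ vector given the other coordinates. It measures the target-specific part of the signal. Put $b=(\alpha_K^2-a)\int t^{-1}dH(t)$.

**Theorem 5.1 (Covariance transfer needs two rounds).** For all source sample sizes,

$$
\Theta_1\le b+\Psi(a),\qquad \Theta_\infty\le b+\Psi^*(a).
$$

If $K\ge2$ and $\gamma_1,\dots,\gamma_{K-1}\to0$, then

$$
\Theta_1\to b+\Psi(a),\qquad\Theta_2\to b+\Psi^*(a).
$$

These two limits differ whenever $a>0$ and $H$ is not a point mass.

Large sources know $\Sigma$ almost exactly. In one round they can apply this knowledge to the shared signal, but the target-specific signal is still handled with $S_K$ alone. In particular, for uncorrelated effects $\Theta_1=\Theta_0=\Psi(\alpha_K^2)$, so one-round transfer gives no benefit. This price of privacy does not vanish as $\varrho\to\infty$, as long as $\varrho=o(p)$.

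## 6 Heterogeneous Population Covariance Matrices

We first take asymptotically free covariance matrices. This is the case, for example, when their eigenvectors are drawn independently and uniformly. Start from $a_k^{(0)}=\alpha_k^2$ and define

$$
\nu_k^{(t+1)}=\Big(\int\frac{dF_k}{a_k^{(t)}+\gamma_k\xi_k}\Big)^{-1}-a_k^{(t)}, \tag{4}
$$

$$
a_k^{(t+1)}=\alpha_k^2-R_{k,-k}\big(R_{-k,-k}+\operatorname{diag}(\nu_{-k}^{(t+1)})\big)^{-1}R_{-k,k}. \tag{5}
$$

**Theorem 6.1 (Explicit optimal error).** If the $\Sigma_k^0$ are asymptotically free, then with $a=a_K^{(r)}$,

$$
\Theta_r=(\alpha_K^2-a)\int x\,\eta(x)^2\,dF(x)+\Psi(a).
$$

If no $H_k$ is a point mass and $R_{k,-k}\neq0$ for every $k$, then $\Theta_0<\Theta_1<\Theta_2<\cdots$.

In the latter case, $r+1$ rounds with a large constant privacy budget beat every $r$-round protocol with budget $o(p)$. Update (4) has the form of the extrinsic variance in vector approximate message passing (Rangan, Schniter and Fletcher, 2019), with the Ledoit–Péché function as the noise spectrum.

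The extra multiplication at the target matters already in one round. Let $\Theta^{\rm TL}$ be the supremum of $\mathcal L$ over directions $\sum_kf_k(S_k)\hat\delta_k$. These include TL-RDA with any weights and penalties.

**Proposition 6.2.** Let $K=2$, $\Sigma_1=I_p$, $\delta_1=\delta_2$, $\alpha_1=\alpha_2=\alpha$, $\gamma_1=\alpha^4$ and $\gamma_2=\alpha$. Then

$$
\limsup_{\alpha\to0}\frac{\Theta^{\rm TL}}{\Theta_1}\le\Big(\int t\,dH_2\int t^{-1}dH_2\Big)^{-1}.
$$

The right side can be arbitrarily small.

Finally, $\Theta_r$ depends on the covariance matrices only through their limiting mixed moments. Finer shared structure is useless under the constraints, although a centralized analyst can exploit it.

**Theorem 6.3 (A gap that no fixed number of rounds removes).** Fix $\alpha,\gamma,\varepsilon>0$ and a distribution $H$ on $[c_0,1/c_0]$ that is not a point mass. There is a model with $R=\alpha^2I_K$, $\gamma_k=\gamma$ and $H_k=H$ for which both of the following hold.

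1. $\Theta_r=\Psi(\alpha^2)$ for every $r$.
2. A classifier with access to all the data has limiting Haar-averaged error at most $\Phi(-\sqrt{\Psi^*(\alpha^2)})+\varepsilon$. It uses only $\alpha$, $c_0$, and the fact that the covariance matrices have $K$ diagonal blocks of nearly equal size in a common unknown basis.

## 7 Discussion

Weighted sums of ridge directions, iterated across sites, are optimal among all protocols over a wide range of privacy and communication budgets. Within that range, an additional round can help while an additional budget cannot.

The lower bound uses Gaussian observations, Gaussian effects, balanced classes and a fixed number of rounds. We have not determined the exact error for a fixed finite $\varrho$, for a fixed number of bits per coordinate, or for a number of rounds that grows with $p$.

## Appendix A

Constants $C$ depend only on $c_0$, $R$ and the $\gamma_k$, unless a subscript indicates more.

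### A.1 Proofs of Propositions

**Proof of Proposition 3.1.** Represent $S$ as the average of $x_ix_i^\top$ over independent $x_i\sim N(0,\Sigma)$. Let $G_\lambda=(S+\lambda)^{-1}$, and let $G_\lambda^-$ omit the term of $x_1$. By the Sherman–Morrison formula, $G_\lambda x_1$ equals $G_\lambda^-x_1$ times a scalar in $(0,1]$. This scalar converges to $c_\lambda=(1+\gamma\tau(\Sigma G_\lambda))^{-1}$.

Put $M=a+\kappa\Sigma$. Taking expectations of $x_1^\top\Sigma^{-1}G_\lambda x_1/p$ and $x_1^\top G_{\lambda'}MG_\lambda x_1/p$ gives

$$
\tau(G_\lambda S\Sigma^{-1})=c_\lambda\tau(G_\lambda),\qquad
\tau(G_\lambda SG_{\lambda'}M)=c_\lambda c_{\lambda'}\tau(G_\lambda\Sigma G_{\lambda'}M).
$$

For finite sums $f(x)=\sum w_\lambda c_\lambda/(x+\lambda)$ and $g(x)=\sum w_\lambda/(x+\lambda)$, it follows that

$$
2\tau(f)-\tau(f\Sigma fM)=\int x\{2g\eta-g^2(a+\kappa\xi)\}\,dF .
$$

Both $f$ and $g$ range over dense subsets of $L^2(F)$. Maximizing the integrand pointwise proves the formula.

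Now suppose that $H$ is not a point mass. The covariance of $x$ and $\xi(x)$ under $F$ is $\tau(\Sigma^2)-\tau(\Sigma)^2>0$, so $\xi$ is not constant.

Let $h(t)=a/(t(a+\gamma t))$ and write $h$ for $h(\Sigma)$. Completing the square gives, for any $A$ in the algebra generated by our matrices,

$$
2a\tau(A)-\tau(A^\top\Sigma A(a+\gamma\Sigma))=\Psi^*(a)-\tau\big((A-h)^\top\Sigma(A-h)(a+\gamma\Sigma)\big). \tag{6}
$$

The supremum of the left side over $A=f(S)$ is $\Psi(a)$. If it equalled $\Psi^*(a)$, then $h$ would be an $L^2(\tau)$ limit of functions of $S$ and would commute with $S$ in the limit. But Wishart second moments give

$$
\tau([h,S]^\top[h,S])=2\gamma\{\tau(\Sigma)\tau(h^2\Sigma)-\tau(h\Sigma)^2\}.
$$

This is positive by the Cauchy–Schwarz inequality, because $h(t)$ is strictly decreasing. ∎

**Proof of Proposition 6.2.** Let $\iota$ be admissible with $\iota(t)=1/t$ on $[c_0,1/c_0]$. The direction $\iota(S_2)\hat\delta_1$ shows that $\Theta_1\ge\alpha^2\{\tau(\Sigma_2^{-1})-o(1)\}$.

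Let $d=f_1(S_1)\hat\delta_1+f_2(S_2)\hat\delta_2$ satisfy $\mathcal L(d)\ge0$. Then $\|d\|\le2\alpha/c_0$. The component of $d$ with root $z_2$ has squared norm at least $c_0\gamma_2\tau(f_2^2)$, so $\tau(f_2^2)=O(\alpha)$. Dropping the components with roots $z_1,z_2$ can only increase $\mathcal L$. Since $S_1$ and $\Sigma_2$ are free,

$$
\mathcal L(d)\le\alpha^2\{2\tau(f_1)-\tau(f_1^2)\tau(\Sigma_2)+o(1)\}\le\alpha^2\{1/\tau(\Sigma_2)+o(1)\}.\qquad∎
$$

### A.2 Technical Lemmas and Their Proofs

**Lemma 1.** For fixed $L,T,t$, the private protocol of Section 2 is $O(1)$-private and sends $O(p)$ bits. For $d\in\mathcal D_j^t$, let $\tilde d$ be the approximation that site $j$ computes after $t$ rounds. For every $\varepsilon>0$,

$$
\lim_{T\to\infty}\limsup_{p\to\infty}\mathbb P(|\tilde d-d|>\varepsilon)=0 .
$$

*Proof.* Replacing one observation changes (2), or the clipped mean difference, by at most $2T^2\sqrt p/n_k$ for $T\geq 1$. A Gaussian mechanism has privacy parameter equal to its squared sensitivity divided by twice its variance, and these parameters add under composition (Bun and Steinke, 2016). There are boundedly many operations, so the total is $O(T^4)$. Each rounded vector takes at most $e^{O(p)}$ values.

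For large $T$, with probability tending to one no difference vector is clipped. On that event, the Cauchy–Schwarz inequality and $|[y]_T-y|\le y^2/T$ give

$$
|\tilde S_k(u')-S_ku|\le\|S_k\|\,|u'-u|+\frac{\|S_k\|^{1/2}}{T}\Big(\frac1{2N}\sum_\Delta(\Delta^\top u)^4\Big)^{1/2}.
$$

Take $u$ to be an exact intermediate vector in (1). Given all the $(S_l,\hat\delta_l)$, the vector of inner products of $u$ with the residuals of site $k$ is uniform on a sphere in the residual space. The conditional mean of $(\Delta^\top u)^4$ is therefore at most $C(u^\top S_ku)^2$. Noise and rounding add an error $O_P(1/T)$. Induction over the operations completes the proof. ∎

**Setting for the lower bound.** From now on $O$ is Haar distributed and the $\bar\mu_k$ are known. Center the observations, multiply them by their labels, and apply an orthogonal transformation of the sample index. The data of site $k$ are then equivalent to the case $\sigma=0$ of the $p\times n_k$ matrix

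$$
D_k=\delta_ke_1^\top+n_k^{-1/2}(\Sigma_k-\sigma^2I)^{1/2}Z_k,\qquad 0\le\sigma^2\le c_0/2 ,
$$

where $Z_k$ is standard Gaussian. We call this *model $\sigma$*. In it, $\hat\delta_k=D_ke_1$, the centered grand mean is $\bar x_k=D_ke_2$, and $S_k$ is defined by

$$
D_kD_k^\top=\hat\delta_k\hat\delta_k^\top+\bar x_k\bar x_k^\top+(1-2/n_k)S_k .
$$

Put $\omega=(\Sigma_k,\delta_k,D_k)_{k\le K}$, and let $\omega_{-j}$ be $\omega$ with $D_j$ removed. The law of $\omega_{-j}$ is invariant under a simultaneous rotation of its components.

Call a sequence of protocols *frugal* if the mutual information between the observations and the transcript is $o(p^2)$, uniformly over all laws with independent observations. Protocols with $o(p^2)$ bits are frugal. So are $\varrho$-private protocols with $\varrho=o(p)$. Indeed, independence and the chain rule for Kullback–Leibler divergence give

$$
I(X;\Pi)\le\sum_iI(X_i;\Pi\mid X_{-i})\le r\varrho\sum_kn_k .
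$$

A *smoothed protocol* is a frugal protocol run on the inputs $D_k+sG_k/\sqrt{n_k}$. Here $s\in(0,1]$ is fixed and the $G_k$ are independent standard Gaussian matrices. Equivalently, independent $N(0,s^2I)$ noise is added to each observation. The *view* of site $j$ at time $t$ consists of $D_j$, $G_j$, all its private randomness, and the transcript of the first $t$ rounds.

A *test vector* for $(j,t)$ is a function $v(\omega_{-j};\text{view})\in\mathbb R^p$ that is continuously differentiable in $\omega_{-j}$ and satisfies

$$
|v|\le1,\qquad \mathbb E\|\nabla v\|_F^4=o(p^2).
$$

The derivative is taken with the view held fixed. In particular, every vector of length at most one that the site can compute is a test vector. For a linear combination $w$ of words, define its *visibility* in model $\sigma$ by

$$
V_j^t(w;\sigma)=\sup\ \limsup_{p\to\infty}\mathbb E\,v^\top w .
$$

The supremum is over all $s$, all smoothed protocols and all test vectors for $(j,t)$.

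We also need *extended words*, which differ from words in two ways. Their root may be one of the auxiliary vectors $g_1,g_2,\dots\sim N(0,I_p/p)$, which are independent of everything else. Their factors $f(S_k)$ may use bounded functions with finitely many discontinuities, none at an atom of the limiting spectral distribution. We enlarge $\mathcal H$ by the orthogonal summand $\mathcal H_g$ generated by the auxiliary roots, and write $\|\cdot\|_\sigma$ for the limiting norm in model $\sigma$.

**Lemma 2.** If $w$ is a linear combination of extended words and $M$ is a matrix determined by the $\Sigma_k$ and $S_k$, then

$$
\mathbb E|Mw|^2\le C_w\,\mathbb E\|M\|_F^2/p. \tag{7}
$$

Inner products of extended words converge to constants in every $L^q$. These limits are continuous along any sequence $\sigma_i\to\sigma$ for which the discontinuities avoid the atoms in all the models.

*Proof.* Given the matrices, each root is centered Gaussian with covariance at most $CI/p$. This proves (7).

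For admissible factors, convergence follows as in Section 3.2. For continuity, couple the models through the same $Z_k$. Then $D_k$ changes in operator norm by at most $C|\sigma-\sigma'|\,\|Z_k\|/\sqrt{n_k}$. Use the inequality $\|f(M)-f(M')\|_F\le\|f'\|_\infty\|M-M'\|_F$ and (7), one factor at a time. Discontinuous factors are handled by approximating them with admissible functions in $L^2$ of the spectral distribution and using (7) again. ∎

Consider a smoothed protocol with $t$ rounds. Its transcript satisfies

$$
\mathbb P(\Pi=\pi\mid\omega)=\prod_ka_{k,\pi}(D_k),
$$

where $a_{k,\pi}$ is the product of the message probabilities of site $k$, averaged over $G_k$. Each $a_{k,\pi}$ is smooth, and is either positive or identically zero. Put

$$
J_k=p^{-1}\nabla\log a_{k,\Pi}(D_k),\qquad \Xi_k=J_kD_k^\top-D_kJ_k^\top .
$$

For $t=0$ these matrices vanish. Part (a) of the next lemma is in the spirit of Barnes, Han and Özgür (2020). Part (c) is a finite-dimensional relative of an estimate of Dabrowski (2010).

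**Lemma 3.** Let $t\ge1$ and $k\ne j$, and let $v$ be a test vector for $(j,t)$.

(a) The view of site $k$ at time $t-1$ determines $\Xi_k$. The norm $\|\Xi_k\|$ is bounded in every $L^q$, and $\mathbb E\|\Xi_k\|_F^2=o(p)$.

(b) If $x,y$ are functions of $(\omega,g)$ whose lengths are bounded in every $L^q$, then $\mathbb E(x^\top\Xi_ky)^2\to0$.

(c) For every linear combination $w$ of words, $\limsup|\mathbb Ev^\top\Xi_kw|\le C\|w\|_\sigma$. The constant does not depend on $\sigma$, $s$, $v$ or the protocol.

(d) Suppose that $V_k^{t-1}(w;\sigma)\le\|P_k^{t-1}w\|_\sigma$ for all linear combinations of words. Then for all linear combinations of extended words,

$$
\limsup|\mathbb Ev^\top\Xi_kw|\le C\|P_k^{t-1}w\|_\sigma .
$$

*Proof.* (a) The function $a_{k,\Pi}$ involves only the first $t-1$ rounds and the last message of site $k$. Its view at time $t-1$ determines both. Differentiating the Gaussian convolution gives

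$$
J_k=\frac{\sqrt{n_k}}{ps}\,\mathbb E[G_k\mid\omega,\Pi]. \tag{8}
$$

Jensen's inequality bounds all moments of $\|J_k\|$. A law with mean $m$ has Kullback–Leibler divergence at least $|m|^2/2$ from the standard Gaussian law. Hence

$$
\mathbb E\|J_k\|_F^2\le\frac{2n_k}{p^2s^2}\,I(G_k;\Pi\mid\omega)=o(p),
$$

because the smoothed observations are independent given $\omega$. All moments of $\|D_k\|$ are bounded, so the claims on $\Xi_k$ follow from Hölder's inequality.

(b) The matrix $G_k$ is independent of $(\omega,g)$. By (8), any functions $x,y'$ of $(\omega,g)$ satisfy

$$
\mathbb E(x^\top J_ky')^2\le n_k(ps)^{-2}\,\mathbb E|x|^2|y'|^2 .
$$

Apply this to both terms of $\Xi_k$.

(c) Condition on everything except $Z=Z_k$, $G_k$ and the private randomness of site $k$. Let $x=x(Z,\Pi)\in\mathbb R^p$ and $y=y(Z)\in\mathbb R^{n_k}$. Integrating by parts in $Z$ for each $\pi$ and summing over $\pi$ gives

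$$
\mathbb E\,x^\top(\nabla_Z\log a_{k,\Pi})y=\mathbb E\sum_ix_i\chi_i-\mathbb E\sum_{l}y_l\sum_i\partial_{il}x_i,
\qquad \chi_i=\sum_l(Z_{il}y_l-\partial_{il}y_l).
$$

The variable $\chi_i$ does not involve $\Pi$. It is the Gaussian divergence of $y$ in the $i$th row of $Z$, so two further integrations by parts give

$$
\mathbb E\chi_i^2=\mathbb E|y|^2+\mathbb E\sum_{l,l'}\partial_{il}y_{l'}\,\partial_{il'}y_l .
$$

By the Cauchy–Schwarz inequality,

$$
\frac{|\mathbb E\,x^\top(\nabla_Z\log a_{k,\Pi})y|}{\sqrt p}
\le(\mathbb E|x|^2)^{1/2}\Big(\mathbb E|y|^2+\frac{\mathbb E\|\nabla_Zy\|_F^2}{p}\Big)^{1/2}
+\big(\mathbb E|y|^2\,\mathbb E\|\nabla_Zx\|_F^2\big)^{1/2}. \tag{9}
$$

Put $M=(\Sigma_k-\sigma^2I)^{-1/2}$, so that $J_k=p^{-1}\sqrt{n_k}\,M\nabla_Z\log a_{k,\Pi}$. For the term $v^\top J_kD_k^\top w$, apply (9) with $x=Mv$ and $y=D_k^\top w$. For the term $w^\top J_kD_k^\top v$, apply its transposed version with $x=D_k^\top v$ and $y=Mw$.

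The derivative of a word with respect to $\omega$ has operator norm bounded by a polynomial in the $\|D_l\|$ and $|\delta_l|$. Passing from $D_k$ to $Z$ multiplies derivatives by at most $Cn_k^{-1/2}$. In both applications, therefore,

$$
\limsup\mathbb E|x|^2\le C,\quad\limsup\mathbb E\|\nabla_Zx\|_F^2\le C,\quad
\limsup\mathbb E|y|^2\le C\|w\|_\sigma^2,\quad\mathbb E\|\nabla_Zy\|_F^2\le C_w .
$$

This proves (c).

(d) For an extended word with an auxiliary root, independence gives $\mathbb E|\Xi_kw|^2\le C_w\mathbb E\|\Xi_k\|_F^2/p\to0$. We may thus assume that $w$ has no auxiliary roots.

Fix $\beta>0$. Choose linear combinations of words $w'$ and $w''$ within $\beta$ of $P_k^{t-1}w$ and $w-P_k^{t-1}w$, respectively. By (a), the remainder $w-w'-w''$ contributes at most $C_s\beta$. By (c), $w'$ contributes at most $C\|P_k^{t-1}w\|_\sigma+C\beta$.

For $w''$, let $E$ project onto the right singular vectors of $\Xi_k$ whose singular values exceed $\beta$. By (a), site $k$ knows $E$ at time $t-1$, and $\mathbb E\operatorname{rank}E=o(p)$. The derivative of

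$$
v''=Ew''/\sqrt{1+|w''|^2}
$$

has rank at most $\operatorname{rank}E$ and operator norm bounded in every $L^q$. So $v''$ is a test vector for $(k,t-1)$. Since $\|P_k^{t-1}w''\|_\sigma\le\beta$, the hypothesis yields

$$
\limsup\mathbb E|Ew''|^2\le\beta\sqrt{1+\|w''\|_\sigma^2}.
$$

Finally, $|\Xi_kw''|\le\|\Xi_k\|\,|Ew''|+\beta|w''|$. Let $\beta\to0$ with $s$ fixed. ∎

The next lemma is the central identity. Integration by parts along rotations is the matrix form of Voiculescu's (1999) liberation gradient. The sequential conditioning follows Rangan, Schniter and Fletcher (2019), and the small perturbation follows Berthier, Montanari and Nguyen (2020).

Fix a site $j$ and a linear combination $w$ of words. Fix finitely many disjoint bounded intervals $B$, each with $F_j(B)>0$ and no atom at its endpoints. Let $E_B$ be the spectral projection of $S_j$ on $B$. Let $S_j^\circ$ be $S_j$ with its eigenvalues in each $B$ replaced by the midpoint of $B$. Let $w^\circ$ be $w$ with $S_j$ replaced by $S_j^\circ$.

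For $\zeta>0$, form a list $u_1=\hat\delta_j,u_2,\dots,u_m$ in which each later entry has one of the forms

$$
u_i=\hat\delta_k+\zeta g_i\quad(k\ne j),\qquad\qquad u_i=f(S_k)u_{i'}+\zeta g_i\quad(i'<i,\ \text{any }k). \tag{10}
$$

Let $Q_B$ project onto the vectors in the range of $E_B$ that are orthogonal to the whole list. Put $x_B=Q_Bw^\circ$ and $\Omega=(\Sigma_j-\sigma^2I)^{-1}$.

**Lemma 4.** For every test vector $v$ for $(j,t)$,

$$
F_j(B)\,\mathbb Ev^\top x_B=\gamma_j^{-1}\,\mathbb E\,v^\top Q_B[\Omega,S_j]x_B+\sum_{k\ne j}\mathbb E\,(E_Bv)^\top\Xi_kx_B+o(1).
$$

*Proof.* Hold fixed $D_j$, $G_j$, the private randomness of site $j$, and those $g_i$ that occur in entries of (10) with $k=j$. Let $\mu$ be the *marginal* law of $\omega_{-j}$ and the remaining $g_i$. It is rotation invariant. For a transcript $\pi$ consistent with the messages of site $j$, expectations are integrals against $\mu$ with weight

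$$
\ell\prod_{k\ne j}a_{k,\pi}(D_k),
$$

where $\ell$ is the Gaussian density of $D_j$ given $(\Sigma_j,\delta_j)$.

We claim that under $\mu$, the conditional law given $u_1,\dots,u_i$ is invariant under all rotations that fix these vectors. This holds for $i=1$, since $u_1$ is held fixed. The entry $u_{i+1}$ is either determined by the earlier entries (when $k=j$), or equivariant under the rotations that fix them (when $k\ne j$). Conditioning a law that is invariant under a compact group on an equivariant statistic gives a law invariant under the stabilizer of its value. The claim follows by induction.

Condition on the whole list. Then $Q_B$ is fixed, and the conditional law is invariant under rotations $U$ that act only on the range of $Q_B$. Such a $U$ fixes $\hat\delta_j$ and commutes with $S_j^\circ$. It therefore maps $w^\circ$ to $Uw^\circ$, and $x_B$ to $Ux_B$.

Let $a,b$ range over an orthonormal basis of the range of $Q_B$. Let $\partial_{ab}$ be the derivative along the rotation generated by $A=ab^\top-ba^\top$. Rotating $(\Sigma_j,\delta_j)$ has the same effect on $\ell$ as rotating $D_j$ in the opposite direction. Since $AD_je_1=0$, we get

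$$
\partial_{ab}\log\ell=n_j\operatorname{tr}(\Omega AD_jD_j^\top)=n_j\,a^\top[\Omega,D_jD_j^\top]b,\qquad
\partial_{ab}\log a_{k,\pi}=p\,a^\top\Xi_kb .
$$

Integrate $\partial_{ab}\{(a^\top v)(b^\top x_B)\}$ by parts on each orbit, and sum over $a$ and $b$. With $d_B=\operatorname{rank}Q_B$, we have $\sum_b\partial_{ab}(b^\top x_B)=-(d_B-1)a^\top x_B$. Hence

$$
\mathbb E\,\frac{d_B-1}{p}\,v^\top x_B
=\mathbb E\,v^\top Q_B\Big(\frac{n_j}p[\Omega,D_jD_j^\top]+\sum_{k\ne j}\Xi_k\Big)x_B
+\frac1p\,\mathbb E\sum_{a,b}(b^\top x_B)\,a^\top\partial_{ab}v .
$$

In the last term, $\sum_b(b^\top x_B)\partial_{ab}$ is the derivative along the rotation generated by $ax_B^\top-x_Ba^\top$. The linear map sending $a$ to the corresponding tangent vector at $\omega_{-j}$ has operator norm $Y$, where $Y$ is bounded in every $L^q$. The last term is thus at most $p^{-1/2}\,\mathbb E\,Y\|\nabla v\|_F=o(1)$.

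Next, $d_B/p\to F_j(B)$. In $D_jD_j^\top$, the term $\hat\delta_j\hat\delta_j^\top$ contributes nothing, because $Q_B\hat\delta_j=0$. The term $\bar x_j\bar x_j^\top$ contributes $o(1)$, because given $(\Sigma_j,x_B)$ the vector $\bar x_j$ is centered Gaussian with covariance $O(1/p)$. Finally, $E_B-Q_B$ has rank at most $m$ and is a function of $(\omega,g)$. By Lemma 3(b), we may replace $Q_B$ by $E_B$ in the terms with $\Xi_k$. ∎

**Lemma 5.** For all $j$, $t$, $\sigma$ and all linear combinations $w$ of words,

$$
V_j^t(w;\sigma)=\|P_j^tw\|_\sigma ,
$$

and this quantity is upper semicontinuous in $\sigma$.

*Proof.* **Step 1: the inequality $\ge$.** Choose a linear combination $d$ of vectors (1), built from powers, with $\|d\|_\sigma<1$ and $\langle d,w\rangle_\sigma$ close to $\|P_j^tw\|_\sigma$. Smoothing changes $d$ by $O(s)$. By Lemma 1, site $j$ can compute an arbitrarily accurate approximation $\tilde d$ in a smoothed protocol with small $s$. Take $v=[\tilde d]_1$.

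It remains to prove that for every sequence $\sigma_i\to\sigma$, including the constant sequence,

$$
\limsup_iV_j^t(w;\sigma_i)\le\|P_j^tw\|_\sigma . \tag{11}
$$

We use induction on $t$. For $t=0$, all terms below with $k\neq j$ are absent.

**Step 2: choice of bands.** Fix $\theta,\epsilon\in(0,1)$. Partition the line into intervals of length $\epsilon$ whose endpoints avoid the atoms of $F_j$ in the models $\sigma,\sigma_1,\sigma_2,\dots$. Keep the intervals with $F_j(B)>\theta\epsilon$ in model $\sigma$. Summing over the kept intervals, put

$$
E=\sum_BE_B,\qquad \Lambda=\gamma_j^{-1}\sum_BF_j(B)^{-1}E_B[\Omega,S_j]E_B .
$$

The discarded intervals have total mass at most $C\theta$. Subtracting the midpoint of $B$ from $S_j$ shows that $\|E_B[\Omega,S_j]E_B\|\le C\epsilon$. Hence, in model $\sigma$,

$$
\|\Lambda\|\le C/\theta,\qquad \|w-w^\circ\|_\sigma\le C_w\epsilon .
$$

We claim that every $y\in\mathcal H$ satisfies

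$$
\lim_{\theta\to0}\sup_\epsilon\|(I-E)y\|_\sigma=0,\qquad
\lim_{\epsilon\to0}\|\Lambda y\|_\sigma=0\quad\text{for fixed }\theta . \tag{12}
$$

By the uniform operator bounds, it suffices to check this for words. The first limit follows from (7). For the second, let $(\lambda_l,\phi_l)$ be the eigenpairs of $S_j$. The measures

$$
p^{-1}\sum_{l,l'}(\phi_l^\top\Omega\phi_{l'})^2\,\delta_{(\lambda_l,\lambda_{l'})}
$$

converge weakly in probability to a finite measure $\kappa$, because the traces $p^{-1}\operatorname{tr}(f(S_j)\Omega g(S_j)\Omega)$ converge. The function $\epsilon^{-2}(x-x')^2\mathbf 1\{|x-x'|\le\epsilon\}$ is upper semicontinuous, is at most one, and vanishes on the diagonal. Therefore

$$
\limsup_p\ p^{-1}\mathbb E\|\Lambda\|_F^2\le C\theta^{-2}\,\kappa\{0<|x-x'|\le\epsilon\}.
$$

The right side tends to zero with $\epsilon$, and (7) gives (12).

**Step 3: the bound for a fixed list.** Take a finite set of generating words of $\mathcal K_j^t$ that contains $\hat\delta_j$ and is closed under deleting the leftmost factor. Order it and perturb it as in (10).

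The limiting Gram matrix of $E_Bu_1,\dots,E_Bu_m$ is nonsingular. Indeed, $\|E_Bu_1\|^2\ge\alpha_j^2F_j(B)$, and each later entry contains the new orthogonal component $\zeta E_Bg_i$. Thus $x_B=E_Bw^\circ-\sum_ic_{B,i}E_Bu_i$, with coefficients that converge in probability to constants. By Lemma 2, these constants are continuous along $\sigma_i\to\sigma$. Since $|x_B|\le|w^\circ|$, replacing the coefficients by their limits changes $x_B$ by $o(1)$ in $L^2$. We may therefore regard $x_B$ as a linear combination of extended words.

Put $x=\sum_Bx_B$. Divide the identity of Lemma 4 by $F_j(B)$ and sum over $B$. Each $E_Bv$ is a test vector, so Lemma 3(d) applies by the induction hypothesis. In model $\sigma_i$, for large $i$, we obtain

$$
V_j^t(w;\sigma_i)\le\|w-x\|_{\sigma_i}+\|\Lambda x\|_{\sigma_i}+C\sum_B\sum_{k\ne j}\frac{\|P_k^{t-1}x_B\|_{\sigma_i}}{F_j(B)} . \tag{13}
$$

Let $i\to\infty$. The first two terms converge by Lemma 2. The last is upper semicontinuous by the induction hypothesis, after approximating $x_B$ by words and noting that $P_k^{t-1}$ annihilates $\mathcal H_g$. So the left side of (11) is at most the right side of (13) evaluated in model $\sigma$.

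**Step 4: passage to the limit.** Work in model $\sigma$ and write $P=P_j^t$. This projection commutes with each $E_B$. The span of the $E_Bu_i$ lies in $E_B(\mathcal K_j^t\oplus\mathcal H_g)$, and the projection of $w^\circ$ onto that space is $E_BPw^\circ$. By taking the list long enough and then $\zeta$ small enough, we can make the span contain a vector arbitrarily close to $E_BPw^\circ$. Hence

$$
x_B\to E_B(I-P)w^\circ .
$$

This limit is orthogonal to $\mathcal K_j^t$, which contains $\mathcal K_k^{t-1}$. The last term of (13) therefore vanishes in the limit, and

$$
\limsup_iV_j^t(w;\sigma_i)\le\|Pw\|_\sigma+\|(I-E)(I-P)w\|_\sigma+\|\Lambda(I-P)w\|_\sigma+C_w\epsilon/\theta .
$$

Let $\epsilon\to0$ and then $\theta\to0$. By (12), this proves (11). ∎

### A.3 Proofs of Theorems

**Proof of Theorem 4.1.** *Part 1.* The maximizer $d_*$ of $\mathcal L$ on $\mathcal K_K^r$ satisfies

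$$
P_K^r(\delta_K-\Sigma_Kd_*)=0,\qquad\langle d_*,\Sigma_Kd_*\rangle=\Theta_r .
$$

Fix $\beta>0$. Approximate $d_*$ by a linear combination $d$ of words, and put $w=\delta_K-\Sigma_Kd$. By Lemmas 2 and 5, we can choose $d$ and then $\sigma>0$ so that

$$
V_K^r(w;\sigma)\le\beta,\qquad\langle d,\Sigma_Kd\rangle_\sigma^{1/2}\le\sqrt{\Theta_r}+\beta .
$$

Run the given protocol in model $\sigma$ with smoothing level $s=\sigma$. Its inputs and the parameters then have exactly their original joint law, so its error is unchanged.

Let $\psi(x_0)$ be the probability that the target predicts $+1$, given its view. At a cost of at most $\varepsilon$ in error, we may assume that $\psi\in[\varepsilon,1-\varepsilon]$. With $z$ a standard Gaussian vector, define

$$
m(\mu,\Sigma)=\mathbb E_z\psi(\mu+\Sigma^{1/2}z),\qquad
v_y=\nabla_\mu m(y\delta_K,\Sigma_K),\qquad
M(y)=\mathbb E\,m(y\delta_K,\Sigma_K).
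$$

The error equals $\{1-M(1)+M(-1)\}/2$.

Bessel's inequality for Hermite polynomials bounds the Frobenius norms of the first three $\mu$-derivatives of $m$ by a constant independent of $p$. Also $\nabla_\Sigma m=\frac12\nabla_\mu^2m$. So $|v_y|\le C$ and $\|\nabla v_y\|_F\le C$ for $|y|\le1$, and $v_y/C$ is a test vector.

Let $\mathcal I=\Phi'\circ\Phi^{-1}$, which is concave. Among functions with values in $[0,1]$ and a given Gaussian mean, indicators of half-spaces maximize the first moment in a given direction. Hence

$$
|\Sigma_K^{1/2}v_y|\le\mathcal I(m(y\delta_K,\Sigma_K)).
$$

Using $\delta_K=w+\Sigma_Kd$, the Cauchy–Schwarz inequality and Jensen's inequality, we get

$$
M'(y)=\mathbb Ev_y^\top w+\mathbb Ev_y^\top\Sigma_Kd\le C\beta+(\sqrt{\Theta_r}+\beta)\,\mathcal I(M(y))+o(1).
$$

The remainder tends to zero for each $y$ and is uniformly bounded. Divide by $\mathcal I(M(y))\ge\mathcal I(\varepsilon)$ and integrate over $[-1,1]$. The function $M$ does not depend on $\beta$ or $\sigma$, so letting $\beta\to0$ gives

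$$
\limsup_p\{\Phi^{-1}(M(1))-\Phi^{-1}(M(-1))\}\le2\sqrt{\Theta_r}.
$$

An interval of length $2\sqrt{\Theta_r}$ has Gaussian measure at most $1-2\Phi(-\sqrt{\Theta_r})$. Letting $\varepsilon\to0$ proves Part 1.

*Part 2.* Setting aside $O(\sqrt p)$ observations changes none of the limits. Given the remaining data and the protocol's noise, the span $W$ of the approximate dictionary is a fixed subspace of bounded dimension. The projected held-out observations are Gaussian with a well-conditioned covariance matrix, so Fisher's rule is consistent. Its error is

$$
\Phi\Big(-\big[\max_{d\in W}\{2d^\top\delta_K-d^\top\Sigma_Kd\}\big]^{1/2}\Big)+o_P(1).
$$

Insert the fixed weights $\mathcal A_L^+\mathbf u_L$ into the maximum, and apply Lemma 1. Then let $T\to\infty$ and $L\to\infty$. The argument applies to every sequence of matrices $O$, and hence uniformly in $O$.

*Part 3.* Each site releases $\hat\delta_k$ as in Section 2. It also forms $(2N)^{-1}\sum[\Delta]_{T\sqrt p}[\Delta]_{T\sqrt p}^\top$, which has Frobenius sensitivity $O(T^2)$. It adds symmetric Gaussian noise with entry variance $1/(T^2p)$, and sends the nearest point of a $T^{-1}$-net of the operator-norm ball of radius $T$.

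This release is $O(p)$-private and uses $O(p^2)$ bits. For large $T$, it recovers $S_k$ within $O(1/T)$ in operator norm with probability tending to one. The target can then approximate $\mathcal D_K^{r'}$ for any fixed $r'$. Choose $r'$ with $\Theta_{r'}$ close to $\Theta_\infty$ and proceed as in Part 2. ∎

**Proof of Theorem 5.1.** Write $\delta_K=m+e$, where $m=\sum_{k<K}c_k\delta_k$, the vector $e$ is independent of the source effects, and $\|e\|^2=a$. Split $\mathcal H$ into the part generated by the roots $e,z_K$ and its orthogonal complement. Both parts are invariant under all the matrices, so $\mathcal L$ splits as a sum.

The complement contributes at most $\langle m,\Sigma^{-1}m\rangle=b$. In the first part, a linear combination of vectors (1) has component $A(e+\sqrt\gamma\,\Sigma^{1/2}z_K)$ for some $A$. Its contribution is the left side of (6), which is at most $\Psi^*(a)$. When $r=1$, the matrix $A$ is a function of $S_K$, and the contribution is at most $\Psi(a)$.

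As $\gamma_k\to0$ for $k<K$, we have $\tau((S_k-\Sigma)^2)\to0$ and $\|\hat\delta_k-\delta_k\|\to0$. Take $\iota$ as in the proof of Proposition 6.2, and put

$$
d=\sum_{k<K}c_k\,\iota(S_k)\hat\delta_k+A\Big(\hat\delta_K-\sum_{k<K}c_k\hat\delta_k\Big).
$$

With $A=f(S_K)$, this vector lies in $\mathcal K_K^1$, and Proposition 3.1 gives the first limit. With $A=h(S_1)$, for an admissible extension of the function $h$ in (6), it lies in $\mathcal K_K^2$ and gives the second limit. Proposition 3.1 shows that the limits differ. ∎

**Proof of Theorem 6.1.** The algebras $\mathfrak A_k$ generated by $(\Sigma_k,S_k)$ are free. Call a word *reduced* if it applies a product of trace-zero elements, with neighbors from different algebras, to some $\delta_l$ or $z_l$. Let $\mathcal G_k$ be the closed span of $z_k$ and of the reduced words whose leftmost factor is in $\mathfrak A_k$. By freeness and (3),

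$$
\mathcal H=\operatorname{span}(\delta_1,\dots,\delta_K)\oplus\mathcal G_1\oplus\dots\oplus\mathcal G_K .
$$

Moreover, for $x,y\in\mathcal G_k^\perp\oplus\mathbb Rz_k$ and $A\in\mathfrak A_k$,

$$
\langle x,Ay\rangle=\tau(A)\langle x,y\rangle,\qquad (A-\tau(A))y\in\mathcal G_k . \tag{14}
$$

Let $\mathcal B_k$ be the set of functions of $S_k$, and $\mathcal B_k^0$ those of trace zero. Starting from $\mathcal E_k^0=\{0\}$, define the linear spaces

$$
\mathcal C_k^t=\overline{\sum_{l\ne k}\mathcal E_l^t},\qquad
\mathcal E_k^{t+1}=\mathcal B_k^0\,\mathcal C_k^t+\mathcal B_k\hat\delta_k .
$$

By induction and (14), these spaces increase with $t$, and they satisfy $\mathcal E_k^t\subset\mathbb R\delta_k\oplus\mathcal G_k$ and $\mathcal C_k^t\perp\mathcal G_k$. We also have

$$
\mathcal K_k^t=\overline{\mathcal B_k\mathcal C_k^t+\mathcal B_k\hat\delta_k}. \tag{15}
$$

Indeed, (15) holds at $t=0$. If it holds at time $t$, then $\sum_l\mathcal K_l^t$ and $\mathcal C_k^{t+1}+\mathcal E_k^{t+1}$ have the same closure. Applying $\mathcal B_k$ gives (15) at time $t+1$.

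Define

$$
a_k^{(t)}=\operatorname{dist}(\delta_k,\mathcal C_k^t)^2,\qquad
\nu_k^{(t)}=\inf\{\|y\|^2:\ y\in\mathcal G_k,\ \delta_k+y\in\mathcal E_k^t\}.
$$

We check that these numbers obey (4) and (5). The $\mathcal G_l$ are orthogonal, so for $t\ge1$,

$$
a_k^{(t)}=\min_c\Big\{\big\|\delta_k-\sum_{l\ne k}c_l\delta_l\big\|^2+\sum_{l\ne k}c_l^2\nu_l^{(t)}\Big\}.
$$

This is (5).

Next write $\delta_k=m+e$, with $m\in\mathcal C_k^t$ and $e\perp\mathcal C_k^t$. An element $\delta_k+y$ of $\mathcal E_k^{t+1}$ with $y\in\mathcal G_k$ has the form $f\hat\delta_k+c$, where $f\in\mathcal B_k$, $\tau(f)=1$ and $c\in\mathcal B_k^0\mathcal C_k^t$. Thus

$$
y=\{(f-1)m+c\}+(f-1)e+\sqrt{\gamma_k}\,f\Sigma_k^{1/2}z_k .
$$

The three terms are orthogonal by (14), and $c$ can be chosen to cancel the first. The other two have total squared norm

$$
\int f^2(a_k^{(t)}+\gamma_k\xi_k)\,dF_k-a_k^{(t)} .
$$

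Minimizing subject to $\int f\,dF_k=1$ gives (4).

Now take $k=K$ and $t=r$. By (15), $\mathcal K_K^r$ is the closure of $\mathcal B_K\mathcal C_K^r+\mathcal B_K(e+\sqrt\gamma\,\Sigma_K^{1/2}z_K)$. By (14), $\mathcal L$ splits over these two summands, and in the first only vectors $fm$ can contribute positively. We have $\|m\|^2=\alpha_K^2-a$. Applying Proposition 3.1 with $\kappa=0$ to the first summand and with $\kappa=\gamma$ to the second gives the formula for $\Theta_r$.

Under the additional hypotheses, each $\xi_k$ is nonconstant. The derivative of the right side of (4) with respect to $a=a_k^{(t)}$ is then

$$
\frac{\int(a+\gamma_k\xi_k)^{-2}dF_k}{\big(\int(a+\gamma_k\xi_k)^{-1}dF_k\big)^2}-1>0 .
$$

Since $R_{k,-k}\ne0$, we have $a_k^{(1)}<a_k^{(0)}$, and (5) decreases strictly when all the $\nu_l$ do. By induction, every $a_k^{(t)}$ is strictly decreasing in $t$. Finally,

$$
\Theta_r=\int x\eta^2\Big(\alpha_K^2-\frac{a\gamma\xi}{a+\gamma\xi}\Big)dF
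$$

is strictly decreasing in $a$. ∎

**Proof of Theorem 6.3.** Take equal sample sizes, and split the coordinates into $K$ blocks of nearly equal size. Let each $\Sigma_k^0$ be block diagonal, with every block having limiting spectrum $H$ and independent Haar eigenvectors. Fix a realization that is asymptotically free. Since $R$ is diagonal, Theorem 6.1 gives $\Theta_r=\Psi(\alpha^2)$ for all $r$.

Let $\mathcal S$ be the set of tuples with eigenvalues in $[c_0,1/c_0]$ that have this block form in some common basis. Let $(\check\Sigma_k)$ minimize $\sum_k\|S_k-\check\Sigma_k\|_F^2$ over $\mathcal S$, with ties broken without reference to the labels of the sites. Then

$$
\sum_k\|\check\Sigma_k-\Sigma_k\|_F^2\le2\sum_k\operatorname{tr}\{(S_k-\Sigma_k)(\check\Sigma_k-\Sigma_k)\}. \tag{16}
$$

In the rest of the proof, constants do not depend on $K$. Fix a small $\beta>0$. A tuple in $\mathcal S$ is described by one orthogonal matrix and $K^2$ blocks of size about $p/K$. So for large $p$, the set $\mathcal S$ has a $\beta$-net of cardinality at most $(C/\beta)^{3p^2}$ in the maximum of the operator norms.

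At a fixed point of the net, the sum on the right of (16) is a centered combination of order $Kp^2$ independent $\chi_1^2$ variables with coefficients $O(1/p)$. By Bernstein's inequality, it exceeds $\beta Kp$ with probability at most $\exp(-\beta^2Kp^2/C)$. For $K$ large in terms of $\beta$, a union bound applies. Passing from the net to $\mathcal S$ costs at most $\beta p\sum_k\|S_k-\Sigma_k\|$. Hence, for large $p$,

$$
\sum_k\mathbb E\|\check\Sigma_k-\Sigma_k\|_F^2\le C\beta Kp .
$$

For each $p$, some site therefore satisfies $\mathbb E\|\check\Sigma_k-\Sigma_k\|_F^2\le C\beta p$. Label that site as the target. Relabeling preserves asymptotic freeness and the limiting spectra.

Take $h$ as in (6) with $a=\alpha^2$, and put $d=h(\check\Sigma_K)\hat\delta_K$. By (7),

$$
\mathbb E|d-h(\Sigma_K)\hat\delta_K|^2\le C\beta .
$$

By (6), the direction $h(\Sigma_K)\hat\delta_K$ has limiting squared signal-to-noise ratio $\Psi^*(\alpha^2)$. Classify by the sign of $d^\top(x_0-\bar x)$, where $\bar x$ is the target's grand mean. Given the parameters, $\bar x$ is independent of $d$, so $d^\top(\bar x-\bar\mu_K)\to0$ in probability. For small enough $\beta$, the limiting error is at most $\Phi(-\sqrt{\Psi^*(\alpha^2)})+\varepsilon$. ∎
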